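# A nearest-point proof that a small subset approximates the centroid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Worah and Sen showed that, given $n$ points in any dimension and $0<\varepsilon\le 1$, one can deterministically select a multiset of $O(1/\varepsilon)$ of them whose centroid is a $(1+\varepsilon)$-approximate 1-mean, using $O(n/\varepsilon)$ vector operations. We give a short proof in which the algorithm is $\lceil 1/\varepsilon\rceil$ nearest-point searches and the analysis is one inequality. The proof is an instance of the classical greedy method. It needs no sampling lemma and no conditional expectations. Applied to blocks of the input, the same inequality lowers the number of vector operations to $O(n+1/\varepsilon)$.

*Keywords:* Computational geometry; Clustering; Greedy algorithms

## 1. Introduction

For a finite nonempty multiset $S$ in $\mathbb R^d$, define its centroid, the cost of a point $p$, and its variance by

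$$c(S)=\frac1{|S|}\sum_{s\in S}s,\qquad \operatorname{cost}_S(p)=\frac1{|S|}\sum_{s\in S}\|p-s\|^2,\qquad \operatorname{Var}(S)=\operatorname{cost}_S(c(S)).$$

As in [1], a vector operation (a sum, a scalar multiple or a dot product) takes unit time. To count scalar operations, multiply all times by $d$. We reprove the main theorem of Worah and Sen [1].

**Theorem 1.** *Let $S$ be a set of $n$ points in $\mathbb R^d$, let $\varepsilon>0$, and put $m=\lceil1/\varepsilon\rceil$. A deterministic algorithm finds, in time $O(nm)$, a multiset $T$ of $m$ points of $S$ such that*

$$\operatorname{cost}_S(c(T))\le(1+\varepsilon)\operatorname{Var}(S).$$

The size, the running time and the approximation factor are those obtained in [1]. The entire proof consists of Lemma 1 and Section 3.

## 2. Preliminaries and background

The only tool we need is a standard identity.

**Lemma 1.** *For every finite nonempty multiset $S$ in $\mathbb R^d$ and every vector $e$,*

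$$\operatorname{cost}_S(c(S)+e)=\|e\|^2+\operatorname{Var}(S).$$

**Proof.** Expand $\|e+(c(S)-s)\|^2$ and average over $s\in S$. The cross term vanishes because the vectors $c(S)-s$ sum to zero. $\square$

The earlier proofs of Theorem 1 known to us start from random sampling. Inaba, Katoh and Imai [2] computed the expected squared error of a sample centroid. Worah and Sen [1] derandomize this result by expanding a conditional expectation and maintaining its coefficients through three recurrences. Har-Peled and Robson [3, Lemmas 4.1 and 4.2] apply conditional expectations to sampling without replacement, and obtain distinct points in time $O(n)$. A different route, through the Frank–Wolfe algorithm, gives a weighted subset [4, Section 7].

Greedy selection is also an old idea. A folklore argument (see [5, Section 3]) centers the points and repeatedly takes one whose dot product with the current sum is nonpositive. It bounds the squared error by $\max_{s}\|s-c(S)\|^2/m$, which is too weak for Theorem 1 (see Section 4). Jones [6] and Barron [7] developed greedy approximation of convex combinations in Hilbert space, where comparing the best step with an average step is a standard device. The selection rule below is known as error diffusion in halftoning [8], and as greedy minimization of the maximum mean discrepancy in statistics [9,10].

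We claim neither the rule nor the device as new, and a reader who knows that literature may regard Lemma 2 as folklore. The point of this note is that, when the rule is stated as a nearest-point search, Lemma 1 alone replaces both the sampling lemma and its derandomization.

## 3. Efficient selection

The algorithm aims at the centroid, takes the nearest input point, and adds the amount by which it missed to its next target.

**Algorithm Nearest-Point**

*Input:* A set $S$ of $n$ points and an integer $m\ge1$.

*Output:* The multiset $T=\{x_1,\dots,x_m\}$.

> Set $c=c(S)$ and $e_0=0$.
>
> For $i=1,\dots,m$: let $x_i$ be a point of $S$ nearest to $c+e_{i-1}$, and set $e_i=c+e_{i-1}-x_i$.

**Lemma 2.** *For $1\le i\le m$, we have $\|e_i\|^2\le\|e_{i-1}\|^2+\operatorname{Var}(S)$.*

**Proof.** The left side is the smallest squared distance from $c+e_{i-1}$ to a point of $S$. By Lemma 1, the right side is the average of these squared distances. $\square$

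**Proof of Theorem 1.** Summing Lemma 2 over $i$ gives $\|e_m\|^2\le m\operatorname{Var}(S)$. Since $e_m=mc-(x_1+\dots+x_m)$, we have $c(T)=c-e_m/m$. By Lemma 1,

$$\operatorname{cost}_S(c(T))=\operatorname{Var}(S)+\frac{\|e_m\|^2}{m^2}\le\Big(1+\frac1m\Big)\operatorname{Var}(S),\tag{1}$$

and $1/m\le\varepsilon$.

*Time complexity:* One scan of $S$ computes $c$, and one scan finds each $x_i$. The total is $O(nm)$. $\square$

## 4. Applications and remarks

**A faster algorithm.** The algorithm above, like that of [1], makes $O(m)$ passes over the data. However, Lemma 2 does not require every iteration to search the same set, so the input can be shared out among the iterations.

**Theorem 2.** *Given a set $S$ of $n$ points in $\mathbb R^d$ and an integer $m\ge1$, a deterministic algorithm finds, in time $O(n+m)$, a multiset $T$ of $m$ points of $S$ with $\operatorname{cost}_S(c(T))\le(1+1/m)\operatorname{Var}(S)$. If $n$ is known in advance, it needs only two passes over the input, in the same order, and space for $O(m)$ vectors.*

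**Proof.** List the points of $S$, repeating each one $m$ times in a row. Cut the list into consecutive blocks $B_1,\dots,B_m$ of $n$ entries each. Run Nearest-Point, using $B_i$ and $c(B_i)$ in place of $S$ and $c$ in iteration $i$.

Write $c=c(S)$. Since $\sum_i c(B_i)=mc$, we still have $c(T)=c-e_m/m$. The proof of Lemma 2, followed by Lemma 1 for each block, gives

$$\|e_m\|^2\le\sum_{i=1}^m\operatorname{Var}(B_i)\le\sum_{i=1}^m\operatorname{cost}_{B_i}(c)=m\operatorname{Var}(S).$$

Hence (1) holds.

The list is never written out. It consists of $n$ runs of equal points, and the cuts split these into at most $n+m-1$ runs. Each run is handled in constant time as a point with a multiplicity. The first pass computes the centroids $c(B_i)$, and the second finds $x_1,\dots,x_m$ in order. $\square$

For $m\le n$, this running time was obtained by Har-Peled and Robson [3, Lemma 4.2] with a longer argument. They also guarantee distinct points, which Theorem 2 does not. Choosing one point per block is the idea of stratified sampling. Adiprasito, Bárány, Mustafa and Terpai [11, Section 8] derandomize the choice of one point from each of several sets using conditional expectations.

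**Relation to the original proof.** Fix $x_1,\dots,x_i$ and draw the other $m-i$ points independently and uniformly from $S$. With $e_i$ as in Section 3, the expected value of $\|c(T)-c(S)\|^2$ is

$$\frac{\|e_i\|^2+(m-i)\operatorname{Var}(S)}{m^2}.$$

The nearest point therefore minimizes the quantity tracked in [1]. It does so without evaluating that quantity or the variance.

**Why the sign of a dot product is not enough.** On the real line, take $n-1$ points at $-1$ and one point at $n-1$. The centroid is $0$ and the variance is $n-1$. The folklore rule of Section 2 must pick the far point within its first two steps, so $c(T)\ge n/m-1$ for every $m\ge2$. For fixed $m$, its approximation factor is therefore unbounded as $n$ grows. A small perturbation makes the points distinct without changing this conclusion. The nearest-point rule avoids the problem because it accounts for the length of a step as well as its direction.
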